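\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\tx}{\theta_{\sf TX}}
\newcommand{\KL}{D_{\sf KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Belief Collapse under Partial Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bordignon, Matta and Sayed determined what a network learns when each agent transmits its belief in one hypothesis only. We derive both of their theorems, belief collapse and truth learning with self-awareness, from a single one-step moment bound. The proofs use no matrix powers, Perron--Frobenius theory or martingale convergence, and they hold on every graph, connected or not. A variant for agents with different likelihoods gives a necessary and sufficient condition for self-aware truth learning.
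\end{abstract}

\section{Introduction and Related Work}

In non-Bayesian social learning, each agent alternates between updating its belief with private data and pooling it with the beliefs of its neighbors \cite{jadbabaie,nedic,lalitha,book}. Bordignon, Matta and Sayed \cite{source} asked what happens when only one entry of the belief vector is communicated. Later work allows the agents to have different likelihoods \cite{journal}, to complete the missing entries from memory \cite{memory}, or to change the hypothesis under discussion \cite{trends}.

As an example, picture sensors attached to a machine that is either healthy, worn or misaligned. Each sensor maintains three probabilities but reports only the first. A neighbor that hears ``healthy with probability $0.4$'' assigns $0.3$ to each fault. Can the sensors recognize a healthy machine in this way? Can they be fooled by a faulty one?

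The two theorems of \cite{source} answer these questions. The \emph{belief collapse} theorem compares two Kullback--Leibler (KL) divergences to decide whether the transmitted hypothesis is accepted or rejected. Its proof refers to \cite{nedic} for the limiting step. That step unrolls the recursion into powers of the combination matrix, replaces them by their Perron limit, controls the error, and applies the strong law of large numbers. The second theorem says that \emph{self-aware} agents, which retain their own full belief, learn the truth when it is the transmitted hypothesis. It is stated without proof in \cite{source} and proved, for agent-dependent likelihoods, in \cite{journal}. That proof combines a martingale argument with a study of the non-transmitted beliefs, showing that their log-ratios converge in distribution and that they are rejected together.

This work proves both theorems from one observation: \emph{averaging cannot increase the largest exponential moment in the network}. We apply it to the log-odds against the transmitted hypothesis. The graph then plays no role, so there is no consensus to establish. Self-awareness can only lower these odds, so there is no need to follow the non-transmitted beliefs either. The complete argument is in Section~\ref{sec:conv}. Section~\ref{sec:ext} is a supplement showing that the method is not tied to a common likelihood.

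The tools are classical. The moment bound is Chernoff's method \cite{chernoff}, and truncation is a standard route to strong laws for weighted sums, such as those of \cite{choi}. Under full belief sharing, Hellinger affinities are used in \cite{cooperative}, and nonlinear pooling is bounded by arithmetic averaging in \cite{molavi,yang,oukaci}. The equality case of Lemma~\ref{lem:odds} is essentially the recursion in \cite{source}, which we rederive. The contribution here is to turn it into an inequality valid for both algorithms and to analyze that inequality one step at a time.

\section{Partial Information}

We use the model of \cite{source}, with bold letters for random quantities. There are $N$ agents and a set $\Theta$ of $H\ge2$ hypotheses, among them the true one $\theta_0$ and the transmitted one $\tx$. Hypothesis $\theta$ has density $L(\xi|\theta)$, and integrals are sums when the data are discrete. At time $i\ge1$, agent $k$ observes $\bm\xi_{k,i}\sim L(\cdot|\theta_0)$. The data are independent over time and independent of the initial beliefs $\bm\mu_{k,0}$, but may be dependent across agents. The history up to time $i$ is denoted by $\F_i$. Agent $k$ gives agent $\ell$ a weight $a_{\ell k}\ge0$, with $\sum_\ell a_{\ell k}=1$.

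The letter $\tau$ always ranges over $\Theta\setminus\{\tx\}$. For a probability mass function (pmf) $q$ on this set, let
\[
P_q(\xi)\triangleq\sum_\tau q(\tau)L(\xi|\tau),
\]
and write $P$ for $P_q$ when $q$ is uniform.

\begin{assumption}[Positive initial beliefs]\label{as:pos}
$\bm\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.
\end{assumption}

\begin{assumption}[Integrable log-ratios]\label{as:int}
$\E\left|\log\frac{L(\bm\xi_{k,i}|\theta)}{L(\bm\xi_{k,i}|\theta')}\right|<\infty$ for all $k,i,\theta,\theta'$.
\end{assumption}

Consequently, all observed likelihoods and all the beliefs below are almost surely (a.s.) positive.

\subsection{Partial approach}

Each agent applies Bayes' rule, the non-transmitted entries are replaced by their average, and the results are pooled geometrically:
\begin{gather}
\bm\psi_{k,i}(\theta)\propto\bm\mu_{k,i-1}(\theta)L(\bm\xi_{k,i}|\theta),\label{eq:bayes}\\
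\widehat{\bm\psi}_{k,i}(\tx)=\bm\psi_{k,i}(\tx),\qquad
\widehat{\bm\psi}_{k,i}(\tau)=\frac{1-\bm\psi_{k,i}(\tx)}{H-1},\label{eq:fill}\\
\bm\mu_{k,i}(\theta)\propto\prod_\ell\widehat{\bm\psi}_{\ell,i}(\theta)^{a_{\ell k}}.\label{eq:partial}
\end{gather}
Here $\propto$ indicates normalization over $\theta$.

\subsection{Self-aware partial approach}

A self-aware agent keeps its own entries intact, and replaces \eqref{eq:partial} by
\begin{equation}
\bm\mu_{k,i}(\theta)\propto\bm\psi_{k,i}(\theta)^{a_{kk}}\prod_{\ell\ne k}\widehat{\bm\psi}_{\ell,i}(\theta)^{a_{\ell k}}.\label{eq:aware}
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

Let $\bm q_{k,i}$ be the belief $\bm\mu_{k,i}$ conditioned on $\Theta\setminus\{\tx\}$. Define the log-odds against $\tx$ and the new evidence against $\tx$ by
\[
\bm x_{k,i}\triangleq\log\frac{1-\bm\mu_{k,i}(\tx)}{\bm\mu_{k,i}(\tx)},\qquad
\bm z_{k,i}\triangleq\log\frac{P_{\bm q_{k,i-1}}(\bm\xi_{k,i})}{L(\bm\xi_{k,i}|\tx)}.
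\]
Thus $\bm\mu_{k,i}(\tx)$ tends to $1$ if $\bm x_{k,i}\to-\infty$, and to $0$ if $\bm x_{k,i}\to+\infty$.

\begin{lemma}[Log-odds recursion]\label{lem:odds}
In both approaches,
\begin{equation}
\bm x_{k,i}\le\sum_\ell a_{\ell k}(\bm x_{\ell,i-1}+\bm z_{\ell,i}),\label{eq:rec}
\end{equation}
with equality in the partial approach.
\end{lemma}

\begin{proof}
By \eqref{eq:bayes} and \eqref{eq:fill}, $\widehat{\bm\psi}_{\ell,i}(\tau)/\widehat{\bm\psi}_{\ell,i}(\tx)=e^{\bm x_{\ell,i-1}+\bm z_{\ell,i}}/(H-1)$. Hence
\[
e^{\bm x_{k,i}}=\sum_\tau\frac{\bm\mu_{k,i}(\tau)}{\bm\mu_{k,i}(\tx)}
=\exp\Big\{\sum_\ell a_{\ell k}(\bm x_{\ell,i-1}+\bm z_{\ell,i})\Big\}\cdot
\frac1{H-1}\sum_\tau\bigg(\frac{\bm\psi_{k,i}(\tau)}{\widehat{\bm\psi}_{k,i}(\tau)}\bigg)^{b},
\]
where $b=0$ under \eqref{eq:partial} and $b=a_{kk}$ under \eqref{eq:aware}. The ratios in the last factor average to $1$. That factor is therefore at most $1$ by concavity of $t^b$, and it equals $1$ if $b=0$.
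\end{proof}

\begin{lemma}[Moment bound]\label{lem:mom}
Let $\bm y_{k,i}$ and $\bm w_{k,i}$ be real and $\F_i$-measurable. Suppose that, for some constants $s,\rho>0$, all $k$ and all $i\ge2$,
\[
\bm y_{k,i}\le\sum_\ell a_{\ell k}(\bm y_{\ell,i-1}+\bm w_{\ell,i}),\qquad
\E\big[e^{s\bm w_{k,i}}\,\big|\,\F_{i-1}\big]\le\rho .
\]
Then $\limsup_i\bm y_{k,i}/i\le s^{-1}\log\rho$ a.s.\ for every $k$.
\end{lemma}

\begin{proof}
Subtracting $\max_\ell\bm y_{\ell,1}$ from every $\bm y_{k,i}$, we may assume $\bm y_{k,1}\le0$. By convexity of the exponential,
\[
\E\,e^{s\bm y_{k,i}}\le\sum_\ell a_{\ell k}\,\E\big[e^{s\bm y_{\ell,i-1}}e^{s\bm w_{\ell,i}}\big]\le\rho\,\max_\ell\E\,e^{s\bm y_{\ell,i-1}},
\]
so $\E\,e^{s\bm y_{k,i}}\le\rho^{i-1}$. Markov's inequality gives $\mathbb P(\bm y_{k,i}>ci)\le\rho^{i-1}e^{-sci}$. This is summable for every $c>s^{-1}\log\rho$, and the Borel--Cantelli lemma gives the claim.
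\end{proof}

\subsection{Partial approach}

\begin{theorem}[Belief collapse]\label{th:collapse}
Let $d\triangleq\KL[L(\theta_0)\|L(\tx)]-\KL[L(\theta_0)\|P]$. Under Assumptions~\ref{as:pos} and~\ref{as:int}, the partial approach satisfies $\bm x_{k,i}/i\to d$ a.s.\ for every $k$. In particular, almost surely,
\begin{equation}
d<0\ \Rightarrow\ \bm\mu_{k,i}(\tx)\to1,\qquad\quad
d>0\ \Rightarrow\ \bm\mu_{k,i}(\tau)\to\frac1{H-1}\ \text{ for all }\tau.\label{eq:regimes}
\end{equation}
\end{theorem}

\begin{proof}
Rule \eqref{eq:partial} makes $\bm q_{k,i}$ uniform for $i\ge1$, so \eqref{eq:regimes} follows from $\bm x_{k,i}/i\to d$. Also, for $i\ge2$, each $\bm z_{k,i}$ is independent of $\F_{i-1}$ and distributed as $\bm z=\log[P(\bm\xi)/L(\bm\xi|\tx)]$, where $\bm\xi\sim L(\cdot|\theta_0)$. This variable lies between the least and the greatest of the variables $\log[L(\bm\xi|\tau)/L(\bm\xi|\tx)]$. It is therefore integrable, and $\E\bm z=d$.

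Fix $M>0$ and let $\bm S_i=\sum_{j=2}^i\sum_\ell(\bm z_{\ell,j}-M)^+$. Since $\bm z_{\ell,i}-(\bm S_i-\bm S_{i-1})\le\min(\bm z_{\ell,i},M)$, recursion \eqref{eq:rec} lets us apply Lemma~\ref{lem:mom} to $\bm y_{k,i}=\bm x_{k,i}-\bm S_i$ and $\bm w_{k,i}=\min(\bm z_{k,i},M)$. Together with the strong law of large numbers for each agent's share of $\bm S_i$, this gives, for every $s>0$,
\[
\limsup_{i\to\infty}\frac{\bm x_{k,i}}i\le\frac1s\log\E\,e^{s\min(\bm z,M)}+N\,\E(\bm z-M)^+\quad\text{a.s.}
\]
The first term is at most $\E[(e^{s\min(\bm z,M)}-1)/s]$, which decreases to $\E\min(\bm z,M)\le d$ as $s\downarrow0$, by monotone convergence. The second term vanishes as $M\to\infty$. Hence $\limsup_i\bm x_{k,i}/i\le d$ a.s. As \eqref{eq:rec} is an equality, the same argument applies to $(-\bm x,-\bm z)$ and gives $\liminf_i\bm x_{k,i}/i\ge d$ a.s.
\end{proof}

The three cases of \cite[Theorem~1]{source} are contained in \eqref{eq:regimes}. If $\tx=\theta_0$ and $\KL[L(\theta_0)\|P]>0$, then $d<0$ and the truth is learned. If $\tx\ne\theta_0$ and the ratio $\KL[L(\theta_0)\|P]/\KL[L(\theta_0)\|L(\tx)]$ exceeds $1$, then $d<0$ and the false hypothesis is accepted. If that ratio is below $1$, then $d>0$ and the mass spreads evenly over the other hypotheses. We also recover the exact rate of \cite[Lemma~1]{source}, because $\log[\bm\mu_{k,i}(\tau)/\bm\mu_{k,i}(\tx)]=\bm x_{k,i}-\log(H-1)$.

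\subsection{Self-aware partial approach}

Now $\bm q_{k,i}$ fluctuates with the data. Lemma~\ref{lem:mom} only asks for a bound that is uniform in its value.

\begin{theorem}[Truth learning with self-awareness]\label{th:aware}
Let $\tx=\theta_0$, and suppose that $\KL[L(\theta_0)\|P_q]\ne0$ for every pmf $q$. Under Assumptions~\ref{as:pos} and~\ref{as:int}, the self-aware approach satisfies $\bm\mu_{k,i}(\theta_0)\to1$ a.s.\ for every $k$, exponentially fast.
\end{theorem}

\begin{proof}
No $P_q$ equals $L(\theta_0)$ almost everywhere, so
\[
\beta(q)\triangleq\int\sqrt{L(\theta_0)P_q}=1-\frac12\int\Big(\sqrt{L(\theta_0)}-\sqrt{P_q}\Big)^2<1 .
\]
The first integrand is dominated by $\sum_\theta L(\theta)$. Thus $\beta$ is continuous on the simplex, and its maximum $\rho$ is less than $1$. Since $\E[e^{\bm z_{k,i}/2}\,|\,\F_{i-1}]=\beta(\bm q_{k,i-1})\le\rho$, Lemmas~\ref{lem:odds} and~\ref{lem:mom} with $s=1/2$ give $\limsup_i\bm x_{k,i}/i\le2\log\rho<0$ a.s.
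\end{proof}

This proves \cite[Theorem~2]{source} and adds an explicit rate.

\begin{remark}[Arbitrary graphs]
The strong connectivity assumed in \cite{source} was never used. Both proofs hold unchanged when the weights vary deterministically with time.
\end{remark}

\section{Concluding Remarks and a Third Theorem}\label{sec:ext}

Both theorems of \cite{source} are now proved. We close with the wider model of \cite{journal}, where agent $k$ has its own likelihoods $L_k$ and observes $\bm\xi_{k,i}\sim L_k(\cdot|\theta_0)$. In this model the data vectors are i.i.d.\ over time, the initial beliefs are deterministic, and Assumptions~\ref{as:pos} and~\ref{as:int} hold with $L_k$ in place of $L$. Agents may now depend on each other for information, so the graph is taken to be strongly connected. With $A=[a_{\ell k}]$, the kernel of $I-A$ is then spanned by a positive vector $v$ whose entries sum to $1$.

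In the partial approach, a constant shift reduces this model to the previous one. Let $d_k=\E\bm z_{k,2}$ and $d=\sum_kv_kd_k$. The vector $(d_k-d)_k$ is orthogonal to $v$, so it equals $u-A^\top u$ for some $u$. The shifted variables $\bm x_{k,i}-(A^\top u)_k$ and $\bm z_{k,i}-d_k+d$ still satisfy \eqref{eq:rec} with equality, and the latter all have mean $d$ for $i\ge2$. The proof of Theorem~\ref{th:collapse} applies, with the maximum over agents of the truncated moments and the sum over agents of the tails. It gives $\bm x_{k,i}/i\to d$ a.s.

For self-aware agents with positive self-weights, \cite{journal} assumes that some agent's true likelihood is separated from all mixtures of the likelihoods it can distinguish from the truth. Examining when our inequalities are tight removes this condition on mixtures.

\begin{theorem}[One informative pair suffices]\label{th:sharp}
In the model of this section, let $N\ge2$, $a_{kk}>0$ for all $k$, and $\tx=\theta_0$. The self-aware approach satisfies $\bm\mu_{k,i}(\theta_0)\to1$ a.s.\ for all $k$ if and only if $\KL[L_\ell(\theta_0)\|L_\ell(\tau)]>0$ for at least one pair $(\ell,\tau)$. In that case the convergence is exponentially fast.
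\end{theorem}

\begin{proof}
Let $\bm r_i$ be the array with entries $\bm\mu_{k,i}(\tau)/\bm\mu_{k,i}(\theta_0)$, and let a bar denote the average over $\tau$. One iteration sends an array $r$ to the array $\bm r'$ given by
\[
\bm r'_k(\tau)=\bm g_k(\tau)^{a_{kk}}\prod_{\ell\ne k}\bar{\bm g}_\ell^{\,a_{\ell k}},\qquad
\bm g_k(\tau)\triangleq r_k(\tau)\frac{L_k(\bm\xi_k|\tau)}{L_k(\bm\xi_k|\theta_0)}.
\]
With $0^0=1$, this map is defined on all nonnegative arrays, and $\E\bm g_k(\tau)\le r_k(\tau)$. If all the divergences vanish, then $\bm g=r$ a.s. The smallest entry of $\bm r_i$ then never decreases, so learning fails.

Suppose instead that some divergence is positive, and put $V(r)=\sum_kv_k\sqrt{\bar r_k}$. Then
\begin{equation}
\E V(\bm r')\le\E\sum_kv_k\prod_\ell\bar{\bm g}_\ell^{\,a_{\ell k}/2}
\le\E\sum_\ell v_\ell\sqrt{\bar{\bm g}_\ell}\le V(r).\label{eq:chain}
\end{equation}
The three steps use, in order, concavity of $t^{a_{kk}}$, the arithmetic--geometric mean inequality with $Av=v$, and concavity of $\sqrt t$.

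Assume that all three are equalities for some $r$ with $V(r)=1$. The third forces $\bar{\bm g}_\ell=\bar r_\ell$ a.s.\ for every $\ell$. Since $a_{kk}>0$, the second forces $\bar{\bm g}_\ell=\bar{\bm g}_k$ a.s.\ whenever $a_{\ell k}>0$. By connectivity and $V(r)=1$, all these numbers equal $1$. Connectivity also gives $a_{kk}<1$, so the first equality forces $\bm g_k(\tau)=1$ a.s.\ for all $k$ and $\tau$. Taking expectations gives $r_k(\tau)\ge1$, and hence $r_k(\tau)=1$ because $\bar r_k=1$. Every likelihood ratio is then a.s.\ equal to $1$, a contradiction.

Thus $\E V(\bm r')<1$ on the compact set $\{r\ge0:V(r)=1\}$. It is continuous there by dominated convergence, so its maximum $\rho$ is less than $1$. By homogeneity, $\E V(\bm r')\le\rho V(r)$ for every $r\ge0$, and so $\E V(\bm r_i)\le\rho^iV(\bm r_0)$. For $\rho<\gamma<1$, the sum $\sum_i\gamma^{-i}V(\bm r_i)$ has finite mean. Hence $V(\bm r_i)=o(\gamma^i)$ a.s., which proves the claim.
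\end{proof}

For instance, let every agent toss a fair coin, with $\tx=\theta_0$ and alternative head probabilities $1/4$ and $3/4$. Here $P=L(\theta_0)$, so Theorem~\ref{th:aware} does not apply, and uniform initial beliefs never move under the partial approach. By Theorem~\ref{th:sharp}, self-aware agents still learn that the coin is fair.

\end{document}
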